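\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\Om}{\Omega}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Least Growth Radius of Continuous Gradient Methods on Strictly
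Convex Quadratics via Equivariant Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Barzilai--Borwein (BB) method is a continuous homogeneous transition
on a cone of consecutive gradients, with growth radius
$(\kappa-1)/(\kappa+1)$. We ask whether another such transition can have
a smaller radius. No coordinate-free transition can, whatever the length
of its memory. Among all transitions, BB is optimal exactly when the
largest eigenvalue of the Hessian is multiple. Among transitions that
depend continuously on the Hessian, BB is worst-case optimal for every
spectrum in dimension $n\ge3$, whereas for $n=2$ the radius can be made
arbitrarily small. More generally, for continuous scale-invariant
stepsize rules of period $N$ with compact convex memory, the least
worst-case radius in dimension $n\ge2N+1$ is that of $N$ cyclically
repeated Chebyshev steps, even if the rule is given the Hessian. The slow
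trajectory comes from an argument of Borsuk--Ulam type.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $H$ be a symmetric $n\times n$ matrix with extreme eigenvalues
$0<a<b$. The gradient method for
\[
  \min_{x\in\R^n}\ \tfrac12(x-x_*)^TH(x-x_*)
\]
produces gradients $g_{k+1}=(I-\alpha_kH)g_k$. Put
\begin{equation}\label{eq:constants}
  \kappa=\frac ba,\qquad \alpha_*=\frac2{a+b},\qquad
  c=\frac{\kappa-1}{\kappa+1}.
\end{equation}
The best constant stepsize is $\alpha_*$, and its convergence factor is
$c$. The rules of Barzilai and Borwein \cite{BB} are the cases $W=I$ and
$W=H$ of
\begin{equation}\label{eq:BB}
  \alpha_k=\alpha_W(g_{k-1}),\qquad
  \alpha_W(u)=\frac{u^TWu}{u^TWHu},
\end{equation}
where the weight $W$ is a positive function of $H$.

Convergence of BB is due to Raydan \cite{Raydan}, and $R$-linear
convergence to Dai and Liao \cite{DaiLiao}. Li and Sun \cite{LiSun}
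exhibited a trajectory with factor $c$, and Yang and Yuan \cite{YYsharp}
proved that none is slower. The same worst factor was known for steepest
descent and related undelayed rules \cite{Akaike,Forsythe,PWZ}. In
\cite{YYcone}, Yang and Yuan view \eqref{eq:BB} as a continuous
homogeneous self-map of the closed cone of pairs $(u,(I-\alpha H)u)$,
$\alpha\in[b^{-1},a^{-1}]$. They show by conjugacy that its growth radius
does not depend on $W$, and they propose the framework for other
finite-memory recurrences.

That cone does not depend on the stepsize rule. It is therefore natural to
ask for the least growth radius of a continuous homogeneous transition on
it. The lower bounds known to us do not answer this question. Those above
come from explicit trajectories of particular rules. Those of
\cite{Young,ASS,MaChen,LiuYe} concern coefficients that do not react to
the iterates. Krylov-space bounds \cite{Greenbaum,NY} allow feedback, but
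they expire after $n$ steps and give only the order $\sqrt\kappa$ for the
iteration count. In fixed dimension no argument based on missing
information can work, since a method that knows $H$ can terminate in $n$
gradient steps.

We show that there is a topological obstruction. Suppose that a stepsize
rule is continuous and scale invariant, depends on the iteration counter
only modulo $N$, and keeps its memory in a compact convex set. It may use
the whole matrix $H$. If $n\ge2N+1$, then for some Hessian with spectrum
in $[a,b]$ it has a trajectory that is no faster than the worst case of
the cyclic Chebyshev method of period $N$. If the rule is coordinate-free,
a corresponding statement holds for each Hessian. In this class, the
order $\sqrt\kappa$ thus requires a period of order $\sqrt\kappa$, however
many real numbers are stored. As in \cite{YYcone}, the worst case is taken
over all initial states, including the warm-up steps. The result is
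similar in spirit to the obstructions to continuous feedback in control
theory \cite{Brockett}.

For $N=1$ the bound is $c$, and we determine exactly when BB is optimal.
A continuous transition can escape the bound by using the alternating sign
of the top spectral component as a clock. For a fixed Hessian this is
possible precisely when $b$ is simple. It can be done continuously over
all Hessians with a given spectrum precisely when $n=2$.

Section~\ref{sec:rules} proves the lower bounds for periodic rules.
Section~\ref{sec:cone} applies them to the compatible cone, proves a
matching upper bound for all spectral transitions, and constructs the
faster transitions in the exceptional cases.

\section{Periodic rules with compact memory}\label{sec:rules}

Let $\cH$ be a nonempty compact set of symmetric positive definite
$n\times n$ matrices, and let $Z$ be a nonempty compact subset of a
Euclidean space. Vector norms are Euclidean.

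\begin{definition}\label{def:rule}
A \emph{rule of period $N$ on $\cH$ with memory $Z$} consists of
continuous maps
\[
  (A_j,\Phi_j):\cH\times(\R^n\setminus\{0\})\times Z\to\R\times Z,
  \qquad 0\le j<N,
\]
that are unchanged when the second argument is multiplied by a positive
number. Its trajectories for $H\in\cH$ satisfy, with $j=k\bmod N$,
\[
  \alpha_k=A_j(H,g_k,z_k),\qquad
  g_{k+1}=(I-\alpha_kH)g_k,\qquad
  z_{k+1}=\Phi_j(H,g_k,z_k).
\]
A gradient that vanishes remains zero. The \emph{growth radius} at $H$ is
\begin{equation}\label{eq:radius}
  r(H)=\limsup_{k\to\infty}\,
  \Bigl(\sup_{\norm{g_0}=1,\ z_0\in Z}\norm{g_k}\Bigr)^{1/k}.
\end{equation}
\end{definition}

For \eqref{eq:BB}, take $N=1$, $Z=[b^{-1},a^{-1}]$, $A_0=z$, and
$\Phi_0=\alpha_W(g)$. Cyclic steepest descent, cyclic BB, and other
methods with a periodic pattern of retards \cite{FMMR} have a cube of
stored stepsizes as their memory. The definition does not restrict the
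sign of the stepsizes or the dimension of $Z$.

Let $\cP_N$ be the set of real polynomials of degree at most $N$ with
$p(0)=1$. For a nonempty compact set $\Sigma\subset(0,\infty)$, let
\[
  E_N(\Sigma)=\min_{p\in\cP_N}\max_{\lambda\in\Sigma}|p(\lambda)|.
\]
This number is positive exactly when $\Sigma$ has more than $N$ points.
The Chebyshev polynomials give
\begin{equation}\label{eq:chebyshev}
  E_N([a,b])=\frac1{\cosh N\omega},\qquad
  \omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\end{equation}
We need two lemmas. The first is classical.

\begin{lemma}\label{lem:nodes}
If $E_N(\Sigma)>0$, there are nodes $\lambda_0<\dots<\lambda_N$ in
$\Sigma$ such that
\begin{equation}\label{eq:nodes}
  \max_{0\le i\le N}(-1)^ip(\lambda_i)\ge E_N(\Sigma),
  \qquad p\in\cP_N.
\end{equation}
In all cases, $E_N(\Sigma)$ is attained by a product of $N$ factors
$1-\alpha_j\lambda$ with $\alpha_j>0$.
\end{lemma}

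\begin{proof}
If $E_N(\Sigma)=0$, use the reciprocals of the points of $\Sigma$, with
repetitions. Otherwise let $p_*$ be a minimizer. The alternation theorem
for the Haar system $\lambda,\dots,\lambda^N$ \cite[Chapter~3]{Cheney}
gives increasing nodes and a sign $\epsilon$ with
$p_*(\lambda_i)=\epsilon(-1)^iE_N(\Sigma)$. In particular, $p_*$ has $N$
positive roots. The Lagrange polynomial $\ell_i$ of these nodes has sign
$(-1)^i$ at zero, so
\[
  1=\sum_{i=0}^N|\ell_i(0)|\,(-1)^ip(\lambda_i),\qquad p\in\cP_N.
\]
Taking $p=p_*$ gives $\epsilon=1$ and
$\sum_i|\ell_i(0)|=1/E_N(\Sigma)$. Hence $E_N(\Sigma)$ is a convex
combination of the numbers $(-1)^ip(\lambda_i)$.
\end{proof}

We call these points \emph{alternation nodes} of $\Sigma$. For $N=1$ and
$\Sigma=\sigma(H)$ they are $a$ and $b$, and $E_1(\sigma(H))=c$.

The second lemma combines the theorems of Brouwer and Borsuk--Ulam. Its
proof is the standard homotopy proof of the latter
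\cite[Section~2.2]{Matousek}. We write $s=(s_0,\dots,s_N)$ for points of
the unit sphere $\Sph^N\subset\R^{N+1}$.

\begin{lemma}\label{lem:fixed}
Let $K\subset\R^D$ be nonempty, compact, and convex, and let $J$ be an
orthogonal involution with $JK=K$. Suppose that
$\Psi:\Sph^N\times K\to K$ and $h:\Sph^N\times K\to\R^N$ are continuous
and satisfy
\begin{equation}\label{eq:equivariance}
  \Psi(-s,Jy)=J\Psi(s,y),\qquad h(-s,Jy)=-h(s,y).
\end{equation}
Then $\Psi(s,y)=y$ and $h(s,y)=0$ for some $(s,y)\in\Sph^N\times K$.
\end{lemma}

\begin{proof}
Let $B$ be a closed ball centered at zero with $K$ in its interior.
Extend $\Psi$ and $h$ to $\Sph^N\times B$ by first projecting $y$ onto
$K$. The projection commutes with $J$, so \eqref{eq:equivariance}
persists. For $0\le t\le1$, set
\[
  G_t(s,y)=\bigl(y-t\Psi(s,y),\ th(s,y)+(1-t)(s_1,\dots,s_N)\bigr).
\]
The involution $(s,y)\mapsto(-s,Jy)$ is free, so the quotient $X$ of
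$\Sph^N\times B$ is a compact $(N+D)$-manifold with boundary. Since
$G_t(-s,Jy)=(J\oplus(-I))G_t(s,y)$, each $G_t$ is a section of one vector
bundle of rank $N+D$ over $X$. No $G_t$ vanishes on $\partial X$, where
$\norm{t\Psi}<\norm y$. The section $G_0$ has exactly one zero, the class
of $(\pm(1,0,\dots,0),0)$, and this zero is transverse. The intersection
number modulo two with the zero section is invariant under such
homotopies \cite[Chapter~5]{Hirsch}. Thus $G_1$ has a zero, and there
$y=\Psi(s,y)\in K$.
\end{proof}

\subsection{The Chebyshev lower bound}

\begin{definition}\label{def:frame}
An \emph{alternating frame} in $\cH$ for the nodes
$\lambda_0<\dots<\lambda_N$ consists of matrices $H(s)\in\cH$ and unit
vectors $e_0(s),\dots,e_N(s)$, continuous in $s\in\Sph^N$, such that
\[
  H(s)e_i(s)=\lambda_ie_i(s),\qquad
  H(-s)=H(s),\qquad
  e_i(-s)=(-1)^ie_i(s).
\]
\end{definition}

Passing from $s$ to $-s$ reproduces the sign changes caused by one cycle
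of Chebyshev steps. We look for an $s$ at which the rule responds in the
same way before and after these sign changes.

\begin{theorem}\label{thm:main}
Let $E=E_N(\Sigma)>0$, and suppose that $\cH$ carries an alternating frame
for alternation nodes of $\Sigma$. Then every rule of period $N$ on $\cH$
with convex memory has, for some $H\in\cH$, a trajectory with
$N$-periodic stepsizes and
\[
  \norm{g_{kN}}=\rho^k\quad(k\ge0),\qquad \rho\ge E.
\]
In particular, $r(H)\ge E^{1/N}$.
\end{theorem}

\begin{proof}
We first remove the singularity at $g=0$. By compactness and scale
invariance, all $|A_j|$ are bounded by some $\bar A$. Put
\begin{equation}\label{eq:delta}
  L=1+\bar A\max_{H\in\cH}\norm H_2,\qquad \delta=EL^{-N}.
\end{equation}
Fix $z_*\in Z$, let $\chi(g)=\min\{1,\norm g/\delta\}$, and replace
$A_j$ and $\Phi_j$ by $\chi A_j$ and $z_*+\chi(\Phi_j-z_*)$. These
truncated maps extend continuously to $g=0$, and the second takes values
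in $Z$. They agree with the original maps when $\norm g\ge\delta$. A
truncated step multiplies the gradient norm by at most $L$.

Let $\Delta\subset\R^{N+1}$ be the probability simplex, with Euclidean
projection $\Pi$. For $(s,w,z)\in\Sph^N\times\Delta\times Z$, run $N$
truncated steps with Hessian $H(s)$, initial memory $z$, and initial
gradient
\[
  g(s,w)=\sum_{i=0}^N\sqrt{w_i}\,e_i(s).
\]
This is a unit vector, because the $e_i(s)$ belong to distinct
eigenvalues. Let $\ba(s,w,z)\in\R^N$ be the stepsizes of the run and
$\zeta(s,w,z)\in Z$ its final memory. With
$p(\lambda)=\prod_{j<N}(1-\alpha_j\lambda)$, put
\[
  \bp(s,w,z)=\bigl((-1)^ip(\lambda_i)\bigr)_{i=0}^N.
\]
The maps $\ba$, $\zeta$, and $\bp$ are continuous. On
$K=\Delta\times Z\times Z$, let $J(w,z,z')=(w,z',z)$ and define
\begin{align*}
  \Psi(s;w,z,z')&=\Bigl(
    \Pi\bigl(w+\bp(s,w,z)+\bp(-s,w,z')\bigr),\
    \zeta(-s,w,z'),\ \zeta(s,w,z)\Bigr),\\
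  h(s;w,z,z')&=\ba(s,w,z)-\ba(-s,w,z').
\end{align*}
Replacing $(s,z,z')$ by $(-s,z',z)$ interchanges the two runs, which gives
\eqref{eq:equivariance}. Take the point $(s;w,z,z')$ supplied by
Lemma~\ref{lem:fixed}, and let $H=H(s)=H(-s)$.

Since $h=0$, the two runs have the same stepsizes, and hence the same $p$
and $\bp$. The equation $w=\Pi(w+2\bp)$ says that
$\bp^T(w'-w)\le0$ for all $w'\in\Delta$. As for a mixed equilibrium
\cite{Nash}, $w$ is therefore supported on the largest entries of $\bp$.
Their common value $\rho$ is at least $E$ by \eqref{eq:nodes}. Thus
$p(\lambda_i)=(-1)^i\rho$ whenever $w_i>0$, and
\[
  p(H)g(s,w)=\rho\,g(-s,w),\qquad
  p(H)g(-s,w)=\rho\,g(s,w).
\]
Both runs end with norm $\rho\ge E$, so all their gradients have norm at
least $EL^{-N}=\delta$. They are consequently runs of the original rule.
By the remaining fixed-point equations and scale invariance, two
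successive periods act as
\[
  \bigl(g(s,w),z\bigr)\longmapsto
  \bigl(\rho\,g(-s,w),z'\bigr)\longmapsto
  \bigl(\rho^2g(s,w),z\bigr).
\]
This pattern repeats forever.
\end{proof}

\begin{corollary}\label{cor:minimax}
Let $n\ge2N+1$ and $\cH=\{H=H^T:aI\preceq H\preceq bI\}$. Over all rules
of period $N$ on $\cH$ with convex memory,
\begin{equation}\label{eq:minimax}
  \min_{\text{\rm rules}}\ \sup_{H\in\cH}r(H)=(\cosh N\omega)^{-1/N}.
\end{equation}
\end{corollary}

\begin{proof}
Repeating the $N$ steps of Lemma~\ref{lem:nodes} for $\Sigma=[a,b]$ gives
the upper bound; this is the method of \cite{Young}. For the lower bound
we construct a frame. There are $\ell=\lceil N/2\rceil$ odd indices in
$\{0,\dots,N\}$. Choose mutually orthogonal subspaces of $\R^n$ of
dimensions $N+1-\ell$ and $N+\ell$. Let the $e_i$ with even $i$ be a fixed
orthonormal basis of the first.

Identify the second subspace with the polynomials in $t$ of degree less
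than $N+\ell$. For $s\in\Sph^N$, the polynomial $f_s=\sum_js_jt^j$ is
nonzero, so $f_s,tf_s,\dots,t^{\ell-1}f_s$ are linearly independent.
Gram--Schmidt orthonormalization turns them into $\ell$ vectors that are
continuous and odd in $s$. Use these as the $e_i(s)$ with odd $i$. Then
\[
  H(s)=aI+\sum_{i=0}^N(\lambda_i-a)\,e_i(s)e_i(s)^T
\]
completes an alternating frame in $\cH$, and Theorem~\ref{thm:main}
applies.
\end{proof}

Since $\log\cosh x\le\min\{x,x^2/2\}$ for $x\ge0$, the slow trajectory
needs on average at least $\max\{1/\omega,\,2/(N\omega^2)\}$ steps to
reduce $\log\norm{g_k}$ by one. For large $\kappa$, this is asymptotic to
$\max\{\sqrt\kappa/2,\ \kappa/(2N)\}$.

\subsection{Invariant rules and nonconvex memory}

Now let $\cH=\{H\}$ and omit $H$ from the arguments. A rule is
\emph{invariant} if $A_j(Rg,z)=A_j(g,z)$ and $\Phi_j(Rg,z)=\Phi_j(g,z)$
for every orthogonal involution $R$ that commutes with $H$. This holds
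whenever $g$ enters only through the moments $g^TH^ig$. For such rules no
frame is needed, and convexity can be relaxed.

\begin{theorem}\label{thm:invariant}
Consider an invariant rule of period $N$. Suppose that $Z$ is convex, or
that $Z$ is a compact polyhedron whose odd rational Betti numbers vanish.
Let $\beta$ be the sum of its rational Betti numbers, so that $\beta=1$ in
the convex case. Then, for some $M\in\{N,2N,\dots,\beta N\}$,
\[
  r(H)\ge E_M(\sigma(H))^{1/M}.
\]
If this bound is positive, some trajectory satisfies
$\norm{g_{kM}}=\rho^k$ for all $k$, with $\rho\ge E_M(\sigma(H))$.
\end{theorem}

\begin{proof}
Fix $e\ne0$ and let
$\phi=\Phi_{N-1}(e,\cdot)\circ\dots\circ\Phi_0(e,\cdot)$. We use the trace
argument of \cite{Fuller,Halpern}. The Lefschetz number of $\phi^q$ is
$\operatorname{tr}\phi_*^q$, where $\phi_*$ is the induced map on the
$\beta$-dimensional rational homology of $Z$. This map sends the class of
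a point to the class of a point, so it is not nilpotent. By Newton's
identities, $\operatorname{tr}\phi_*^q\ne0$ for some $1\le q\le\beta$.
Set $M=qN$ and $E=E_M(\sigma(H))$. We may assume $E>0$, and then $n\ge2$.

Let $e_0,\dots,e_M$ be unit eigenvectors for alternation nodes of
$\sigma(H)$, and define $\delta$ by \eqref{eq:delta} with $M$ in place of
$N$. For $g=\sum_i\gamma_ie_i$, put
\[
  x(g)=\sum_{i=0}^M\bigl(|\gamma_i|+\max\{0,\delta-\norm g\}\bigr)e_i.
\]
The map $x$ is continuous and takes values in the convex set of nonzero
nonnegative combinations of the $e_i$. Modify the rule by evaluating
$A_j$ and $\Phi_j$ at $x(g)$. By invariance, this changes nothing when
$\norm g\ge\delta$.

Run $M$ modified steps from $g_0=\sum_i\sqrt{w_i}\,e_i$ and $z$, and
define $\bp(w,z)$ and $\zeta(w,z)$ as before. Consider the self-map
\[
  \Psi(w,z)=\bigl(\Pi(w+\bp(w,z)),\ \zeta(w,z)\bigr)
\]
of $\Delta\times Z$, where now $\Delta\subset\R^{M+1}$. Each map
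$(w,z)\mapsto x(g_k)$ is homotopic in $\R^n\setminus\{0\}$ to the constant
$e$. Hence $\Psi$ is homotopic to $(w,z)\mapsto(w,\phi^q(z))$ and has
nonzero Lefschetz number. It has a fixed point by Lefschetz's theorem, or
by Brouwer's theorem when $Z$ is convex.

As in the proof of Theorem~\ref{thm:main}, the run from this point has
$z_M=z_0$ and $g_M=\rho Rg_0$, where $\rho\ge E$ and
$R=I-2\sum_{i\text{ odd}}e_ie_i^T$. All its gradients have norm at least
$\delta$, so it is a run of the original rule. By invariance, its
stepsizes repeat with period $M$, and $g_{kM}=\rho^kR^kg_0$.
\end{proof}

Together with Lemma~\ref{lem:nodes}, this shows that for every $H$ the
least radius of an invariant rule of period $N$ with convex memory is
exactly $E_N(\sigma(H))^{1/N}$. The bound for general $\beta$ is also
sharp, since a memory of $\beta$ points can count periods modulo any
$q\le\beta$.

\begin{remark}\label{rem:circle}
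Some restriction on the memory is necessary. Let $Z$ be the unit circle
with angle $z$, and take $N=1$,
\[
  \Phi_0=z+\frac{2\pi}M,\qquad
  \frac1{A_0}=\frac{a+b}2-\frac{b-a}2\cos z.
\]
This is a periodic version of the arcsine stepsizes of \cite{PZ}. At
$\lambda=\frac{a+b}2-\frac{b-a}2\cos\varphi$, the $M$-step polynomial
equals $(\cos M\varphi-\cos Mz)/(\cosh M\omega-\cos Mz)$. Hence
\[
  r(H)\le\Bigl(\frac2{\cosh M\omega-1}\Bigr)^{1/M}
  \longrightarrow\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<c
  \qquad(M\to\infty).
\]
The rule extends continuously to the convex unit disk, where it remains
fast when started on the boundary. So the supremum over $z_0$ in
\eqref{eq:radius} cannot be replaced by a prescribed initialization.
Continuity is needed as well: an extension that sends every interior point
to the boundary is fast from all initial states.
\end{remark}

\section{Transitions of the compatible cone}\label{sec:cone}

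Let $H$ have extreme eigenvalues $a<b$. For $m\ge1$, define
\[
  \Om_m(H)=\bigl\{\bg=(g_0,\dots,g_m):
  g_{j+1}=(I-\alpha_jH)g_j,\ \alpha_j\in[b^{-1},a^{-1}],\ 0\le j<m\bigr\}.
\]
The cone of \cite{YYcone} is $\Om_1(H)$. The section $\norm{g_0}=1$ is a
continuous image of $\Sph^{n-1}\times[b^{-1},a^{-1}]^m$. It is therefore
compact, and $\Om_m(H)$ is a closed cone.

\begin{definition}\label{def:transition}
A \emph{transition} is a continuous self-map of $\Om_m(H)$, positively
homogeneous of degree one, of the form
$T(g_0,\dots,g_m)=(g_1,\dots,g_m,g_{m+1})$.
\end{definition}

When $g_m\ne0$, we have $g_{m+1}=(I-F(\bg)H)g_m$ with
\begin{equation}\label{eq:F}
  F(\bg)=\frac{g_m^T(g_m-g_{m+1})}{g_m^THg_m}\in[b^{-1},a^{-1}].
\end{equation}
Conversely, any continuous scale-invariant $F$ from $\{g_m\ne0\}$ to this
interval defines a transition, with continuity at $g_m=0$ following from
boundedness. We identify orbits with gradient sequences $(g_k)_{k\ge0}$.
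Since $\norm{g_{k+1}}\le\kappa\norm{g_k}$, the norm of a state is
comparable to that of its first entry. The homogeneous growth radius of
\cite{YYcone} is thus
\[
  r(T)=\lim_{k\to\infty}
  \Bigl(\max_{\bg\in\Om_m(H),\ \norm{g_0}=1}\norm{g_k}\Bigr)^{1/k}.
\]

We call $T$ \emph{invariant} if $F(Rg_0,\dots,Rg_m)=F(\bg)$ for every
orthogonal involution $R$ commuting with $H$. Every coordinate-free
formula has this property. We call $T$ \emph{spectral} if $1/F(\bg)$ lies
between the least and the greatest eigenvalue in whose eigenspace $g_0$
has a nonzero component. The weighted BB transition
$F=\alpha_W(g_{m-1})$ is invariant and spectral.

Finally, let $\cO(H)$ be the set of symmetric matrices with the same
eigenvalues and multiplicities as $H$. A \emph{continuous family} assigns
a transition $T_{H'}$ of $\Om_m(H')$ to each $H'\in\cO(H)$ so that
$T_{H'}(\bg)$ is jointly continuous in $(H',\bg)$. BB1 and BB2 are
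examples.

\subsection{Slow orbits}

\begin{proposition}\label{prop:lower}
A transition $T$ has an orbit with $\norm{g_k}=\rho^k$ and $\rho\ge c$ if
it is invariant, or if $b$ is a multiple eigenvalue. If $n\ge3$, some
member of every continuous family on $\cO(H)$ has such an orbit.
\end{proposition}

\begin{proof}
We convert a transition, or a continuous family, into a rule of period one
with memory $Z=[b^{-1},a^{-1}]^m$. Given a Hessian, a vector $g\ne0$, and
$z=(\alpha_0,\dots,\alpha_{m-1})$, let $\bg$ be the state that starts at
$g$ and uses these steps. Set $A_0=\alpha_0$ and
$\Phi_0=(\alpha_1,\dots,\alpha_{m-1},\widetilde F)$, where
\[
  \widetilde F=\alpha_*+
  \min\Bigl\{1,\frac{\norm{g_m}}{c^m\norm{g_0}}\Bigr\}
  \bigl(F(\bg)-\alpha_*\bigr),
\]
and $\widetilde F=\alpha_*$ if $g_m=0$. By \eqref{eq:F}, this is a rule in
the sense of Definition~\ref{def:rule}. Along a trajectory with
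$\norm{g_k}=\rho^k$ and $\rho\ge c$ we have $\widetilde F=F$, so such a
trajectory is an orbit of the transition. If $T$ is invariant, so is the
rule, and Theorem~\ref{thm:invariant} supplies the trajectory.

Now let $n\ge3$, and let $v_1,\dots,v_n$ be an orthonormal eigenbasis of
$H$ in order of nondecreasing eigenvalues. For $s\in\Sph^1$, let $Q_s$
rotate the plane spanned by $v_{n-1},v_n$ through the angle of $s$ and fix
its orthogonal complement. Then $Q_{-s}=Q_sR$, where $R$ negates that
plane and commutes with $H$. Hence
\[
  H(s)=Q_sHQ_s^T,\qquad e_0(s)=v_1,\qquad e_1(s)=Q_sv_n
\]
is an alternating frame in $\cO(H)$ for the nodes $a,b$.
Theorem~\ref{thm:main} gives the statement about families. If $b$ is
multiple, then $n\ge3$ and $H(s)=H$ for all $s$, so the theorem applies
with $\cH=\{H\}$.
\end{proof}

\subsection{Spectral transitions}

The next proof uses the endpoint product of \cite{YYsharp,YYlyap} and the
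induction over spectral faces from \cite{YYlyap}. There the induction
gives an unspecified factor below one for \eqref{eq:BB}. We carry it out
at the scale $c^k$ for an arbitrary spectral transition. We also use
\cite[Corollary~2.3]{YYcone}: a continuous positively homogeneous self-map
of a finite-dimensional closed cone has growth radius below one if all its
orbits tend to zero.

\begin{proposition}\label{prop:upper}
Every spectral transition has $r(T)\le c$. If equality holds, $T$ has a
nonzero orbit in $\ker(H-aI)\oplus\ker(H-bI)$ all of whose stepsizes equal
$\alpha_*$.
\end{proposition}

\begin{proof}
Let $\mu_1<\dots<\mu_d$ be the distinct eigenvalues, with spectral
projectors $P_1,\dots,P_d$. For $i\le j$, the states with $g_0$ in the
range of $P_i+\dots+P_j$ form a closed cone $\Om^{i,j}$ that $T$ maps into
itself. We show by induction on $j-i$ that the radius on $\Om^{i,j}$ is at
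most $\gamma=(\mu_j-\mu_i)/(\mu_j+\mu_i)$. If $i=j$, then $g_{m+1}=0$.

Let $i<j$, and put
\[
  V(g)=\norm{P_ig}^\theta\norm{P_jg}^{1-\theta},\qquad
  \theta=\frac{\mu_j}{\mu_i+\mu_j}.
\]
The zero set of $V(g_0)$ in $\Om^{i,j}$ is
$\Om^{i+1,j}\cup\Om^{i,j-1}$. By induction, the radius on each of these
cones is strictly below $\gamma$. So there is $\ell\ge1$ with
$\norm{g_\ell}\le\frac14\gamma^\ell\norm{g_0}$ on both. By continuity of
$T^\ell$ and compactness of the section $\norm{g_0}=1$, there is
$\varepsilon>0$ such that, on $\Om^{i,j}$,
\[
  V(g_0)\le\varepsilon\norm{g_0}
  \quad\Longrightarrow\quad
  \norm{g_\ell}\le\tfrac12\gamma^\ell\norm{g_0}.
\]
For the other states, $\norm{g_\ell}\le\kappa^\ell V(g_0)/\varepsilon$.
Along any orbit, the numbers $u_k=\norm{g_k}/\gamma^k$ and
$v_k=V(g_k)/\gamma^k$ therefore satisfy
\begin{equation}\label{eq:recursion}
  u_{k+\ell}\le\max\{u_k/2,\ Cv_k\},\qquad
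  C=(\kappa/\gamma)^\ell/\varepsilon.
\end{equation}
For $k\ge m$ and $g_k\ne0$, we have $1/\alpha_k\in[\mu_i,\mu_j]$. The
weighted arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
  (1-\alpha_k\mu_i)^\theta(\alpha_k\mu_j-1)^{1-\theta}
  \le\theta(1-\alpha_k\mu_i)+(1-\theta)(\alpha_k\mu_j-1)=\gamma,
\end{equation}
with equality only for $\alpha_k=2/(\mu_i+\mu_j)$. Thus $v_k$ is
nonincreasing for $k\ge m$, and
$v_k\le(\kappa/\gamma)^m\norm{g_0}$ for all $k$. By \eqref{eq:recursion},
$u_k\le C'\norm{g_0}$ with $C'$ independent of $k$ and of the orbit. This
completes the induction. The case $(i,j)=(1,d)$ gives $r(T)\le c$.

Suppose that $r(T)=c$, and keep $(i,j)=(1,d)$. The map $T/c$ has radius
one, so $u_k\not\to0$ on the orbit of some state $\bg$. By
\eqref{eq:recursion}, the limit of $v_k$ is positive. Hence
$v_{k+1}/v_k\to1$, and \eqref{eq:amgm} forces $\alpha_k\to\alpha_*$. For
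$1<l<d$ we have $|1-\alpha_*\mu_l|<c$, and so $P_lg_k/c^k\to0$. The states
$c^{-k}T^k(\bg)$ are bounded, and they stay away from zero because
$u_k\ge v_k$. By continuity of $T$, any of their limit points starts an
orbit of the required kind.
\end{proof}

\subsection{Optimality of the BB radius}

\begin{theorem}\label{thm:fixedH}
Fix $H$ with $a<b$, and fix $m\ge1$.
\begin{enumerate}
\item[\textnormal{(i)}]
The least growth radius of an invariant transition of $\Om_m(H)$ is $c$.
Every invariant spectral transition attains it.
\item[\textnormal{(ii)}]
BB has the least growth radius among all transitions of $\Om_m(H)$ if and
only if $b$ is a multiple eigenvalue.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:lower} and~\ref{prop:upper} give (i), and they give
the optimality of BB when $b$ is multiple.

Suppose that $b$ is simple, with unit eigenvector $e$. For any
$\varepsilon>0$, define
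\begin{equation}\label{eq:signed}
  F(\bg)=\frac{u^Tu+\varepsilon t_-^2}{u^THu+\varepsilon b\,t_-^2},
  \qquad u=g_{m-1},\quad t=e^Tu,\quad t_-=\min\{t,0\}.
\end{equation}
This function is continuous and scale invariant. It equals $\alpha_W(u)$
with $W=I$ for $t\ge0$ and $W=I+\varepsilon ee^T$ for $t<0$. It therefore
defines a spectral transition $T$.

For $u=y+te\ne0$ with $Hy=ay$, the equation $F=\alpha_*$ is equivalent to
$\norm y^2=t^2+\varepsilon t_-^2$. A step of length $\alpha_*$ maps
$(y,t)$ to $c\,(y,-t)$. The equation can hold for both $(y,t)$ and
$(y,-t)$ only if $t=0$ and $y=0$. So $T$ has no orbit of the kind
described in Proposition~\ref{prop:upper}, and $r(T)<c$.
\end{proof}

For the rules \eqref{eq:BB}, the value $c$ is the result of
\cite{YYsharp}. Part (i) shows that the equality of their radii does not
rest on conjugacy. The same radius belongs, for example, to every
continuous mean of the Cauchy, BB1, and BB2 steps from the last $m$
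iterations.

The transition \eqref{eq:signed} requires a choice between $e$ and $-e$.
Our last result decides whether any improvement can be made consistently
over all Hessians with a given spectrum.

\begin{theorem}\label{thm:family}
Fix $H$ with $a<b$, and fix $m\ge1$. Over all continuous families on
$\cO(H)$,
\[
  \inf_{\text{\rm families}}\ \sup_{H'\in\cO(H)}r(T_{H'})=
  \begin{cases}
    c,&n\ge3,\\
    0,&n=2.
  \end{cases}
\]
For $n\ge3$, the infimum is attained by BB1 and by BB2.
\end{theorem}

\begin{proof}
The case $n\ge3$ follows from Propositions~\ref{prop:lower}
and~\ref{prop:upper}.

Let $n=2$. Each $H'\in\cO(H)$ has a positively oriented orthonormal
eigenbasis $(e_a,e_b)$, unique up to a common sign. For
$g=\xi e_a+\eta e_b\ne0$, the slope $\tau=\eta/\xi$ is thus a continuous
function of $(H',g)$ with values in the projective line
$\R\cup\{\infty\}$. Fix $L>2\kappa$. Let $\vartheta$ be the continuous
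function on this line that equals $1$ on $[-L,1]$, vanishes outside
$(-2L,2)$, and is affine on $U_+=(1,2)$ and $U_-=(-2L,-L)$. Define a
continuous family by
\[
  F=\frac{\vartheta(\tau_m)}a+\frac{1-\vartheta(\tau_m)}b,
\]
where $\tau_k$ denotes the slope of $g_k$.

If $k\ge m$ and $\tau_k\notin U_+\cup U_-$, the step is $1/a$ or $1/b$ and
removes one component. The following step removes the other, because
$\vartheta(0)=1$ and $\vartheta(\infty)=0$. So if $g_{k+2}\ne0$, all of
$\tau_m,\dots,\tau_k$ lie in $U_+\cup U_-$. The corresponding steps
satisfy $0<1-\alpha a<1$ and $-\kappa<1-\alpha b<0$, so these slopes
alternate between $U_+$ and $U_-$. A step from $U_+$ to $U_-$ has
$(\alpha b-1)/(1-\alpha a)>L/2$, and hence $1-\alpha a<2\kappa/L$.
Consequently,
\[
  \norm{g_{k+2}}\le\kappa^2(1+2L)|\xi_k|
  \le\kappa^{m+2}(1+2L)
  \Bigl(\frac{2\kappa}L\Bigr)^{\lfloor(k-m)/2\rfloor}\norm{g_0}.
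\]
Thus $r(T_{H'})\le\sqrt{2\kappa/L}$ for every $H'\in\cO(H)$, and $L$ is
arbitrary.
\end{proof}

The planar rule can be formed with the eigenvalues of any
$2\times2$ matrix between $aI$ and $bI$. It remains continuous at scalar
matrices, since its step lies between the two reciprocal eigenvalues. The
condition $n\ge2N+1$ in Corollary~\ref{cor:minimax} therefore cannot be
weakened for $N=1$.

\section{Conclusion}\label{sec:conclusion}

Continuity on the compatible cone, which turns pointwise convergence into
a uniform rate in \cite{YYcone}, also limits that rate. It forces an orbit
no faster than the best constant step whenever the transition is invariant
or the largest eigenvalue is multiple. For $n\ge3$, it forces such an
orbit in every continuous family. BB is optimal in each of these classes.
With a clock of period $N$ and convex memory, the optimum is the cyclic
Chebyshev factor, and feedback does not improve it.

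These are worst-case statements, and they do not describe typical
trajectories. Two quantities remain undetermined: the infimum of $r(T)$
over all transitions when $b$ is simple and $n\ge3$, and the least
dimension in which \eqref{eq:minimax} holds when $N\ge2$.

\end{document}
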